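# Robust nonparametric scale estimation at the min–max bias: the cost of an unknown regression function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scale function estimation in nonparametric regression when the errors are independent, each with its own distribution in the gross error neighbourhood of a known regular symmetric law, such as the normal. The contamination fraction $\epsilon\in(0,1/2)$ is fixed and known. No estimator can guarantee a logarithmic error below a classical bias bound $B_\epsilon$, and we determine how fast this bound can be approached.

Let the regression and log-scale functions have Hölder smoothness $\alpha$ and $\beta$. Let the design in $[0,1]^d$ be quasi-uniform, and locally balanced if $\beta>1$. The minimax error at an interior point is then
$$B_\epsilon+n^{-r+o(1)},\qquad r=\min\Big\{\frac{2\alpha}{2\alpha+d},\ \frac{\beta_*}{2\beta_*+d}\Big\},\qquad \beta_*=\min(\beta,2).$$
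It is attained without knowing $\alpha$ or $\beta$. For a constant scale we give an oracle inequality valid for arbitrary designs and regression functions. At the normal central model, an excess of order $n^{-1/2}$, up to a logarithm, is possible for a constant scale if and only if $\alpha\ge d/2$, even with identically distributed errors. Without contamination the threshold is $d/4$. Finally, when the contamination may vary between observations, no continuous functional of differences of fixed order attains $B_\epsilon$.

*Some key words:* Data-driven bandwidth; Gross error neighbourhood; Heteroscedasticity; Maximum bias; Minimax rate; Nonparametric regression.

## 1 Introduction

Suppose that we observe
$$Y_i=g(x_i)+\sigma(x_i)U_i,\qquad 1\le i\le n, \tag{1}$$
at fixed points $x_i\in[0,1]^d$, with $g$ and $\sigma>0$ unknown. The errors are independent, and the distribution $G_i$ of $U_i$ belongs to
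$$\mathcal P_\epsilon(F_0)=\{(1-\epsilon)F_0+\epsilon H:\ H\text{ arbitrary}\}.$$
The contaminating law may thus depend on the design point, as in the linear model of Diakonikolas *et al.* (2026). The case $G_1=\dots=G_n$ will be called the *i.i.d. model*.

Without contamination, the effect of $g$ on the estimation of $\sigma$ has a long history. For $d=1$, Hall and Carroll (1989) stated that the optimal error has order $n^{-2\alpha/(2\alpha+1)}+n^{-\beta/(2\beta+1)}$, where $\alpha$ and $\beta$ are the smoothness indices of $g$ and $\sigma$. The first term is the squared error of an optimal regression estimator. Wang *et al.* (2008) showed that this is incorrect: successive differences reduce that term to $n^{-2\alpha}$. Cai *et al.* (2009) treated multivariate grids. Shen *et al.* (2020), Aronow and Lopatto (2026) and Dobriban *et al.* (2026) treated random designs. For both kinds of design, a constant variance is estimable at rate $n^{-1/2}$ once $\alpha\ge d/4$.

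Robust methods have also been built on differences. Ghement *et al.* (2008) introduced $M$-estimators of a constant scale and studied their maximum bias. Boente *et al.* (2010) localized them, and Boente *et al.* (2012) proposed bandwidth selectors, which they compared by the logarithmic error under 10% to 30% contamination. That comparison raises two questions. How small can this error be made? Do differences keep their advantage?

Bounds that contain an unspecified multiple of $\epsilon$, like those of Du *et al.* (2018) for the regression function, cannot answer these questions when $\epsilon$ is fixed. The exact bias is needed. In parametric models it is the subject of the min–max bias theory of Huber (1964), He and Simpson (1993) and Martin and Zamar (1993). The constant $B_\epsilon$ below is the two-point bound of that theory and is not new.

We show that $B_\epsilon$ can be attained in model (1), although $g$ cannot be estimated consistently, and we find the exponent of the excess over it. The part due to $g$ is $n^{-2\alpha/(2\alpha+d)+o(1)}$ on grids, on random designs and on designs with a few replicates at each point. Hence the gain that differences bring to clean data is lost entirely. For $d=1$ and $\beta\le2$, the exponent stated by Hall and Carroll is the correct one for every $\epsilon\in(0,1/2)$.

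Section 2 defines the estimators and Section 3 the treatment of the bandwidth. Section 4 states the upper and lower bounds. Section 5 gives a numerical comparison with difference-based $M$-estimators, and Section 6 some final comments. All proofs are in the Appendix.

## 2 The estimators

Throughout, $F_0$ and $\epsilon\in(0,1/2)$ are known and the following condition holds.

**C1.** $F_0$ has an even, positive, twice continuously differentiable density $f$, with $\int|f''|<\infty$ and $\int (f')^2/f<\infty$. The function $-yf'(y)/f(y)$ is strictly increasing on $[0,\infty)$.

The normal, logistic and Student laws satisfy **C1**. It implies that $f$ is strictly decreasing on $[0,\infty)$.

Write $f_s(y)=f(y/s)/s$ and $p(t)=F_0(t)-F_0(-t)$. For $s>1$, the ratio $f/f_s$ has a negative derivative on $(0,\infty)$, so it equals one at a single point $c(s)>0$. The distance
$$D(s)=\int(f-f_s)_+=p(c(s))-p(c(s)/s)$$
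increases from 0 to 1, with $D'(s)=2c(s)s^{-2}f(c(s)/s)>0$. Define $s_\epsilon$ by $D(s_\epsilon)=\epsilon/(1-\epsilon)$, put $c_\epsilon=c(s_\epsilon)$, and let
$$B_\epsilon=\tfrac12\log s_\epsilon,\qquad b_\epsilon=(1-\epsilon)p(c_\epsilon)=(1-\epsilon)p(c_\epsilon/s_\epsilon)+\epsilon. \tag{2}$$
The density $(1-\epsilon)\max(f,f_{s_\epsilon})$ is compatible with both scales 1 and $s_\epsilon$. So no estimator can guarantee a logarithmic error below $B_\epsilon$, even in the i.i.d. model.

Every interval of half-length $t$ contains $Y_i$ with probability at most $(1-\epsilon)p(t/\sigma(x_i))+\epsilon$. The one centred at $g(x_i)$ has probability at least $(1-\epsilon)p(t/\sigma(x_i))$. By (2), this suggests looking for the smallest $t$ at which coverage $b_\epsilon$ can be reached, as for the shorth of Rousseeuw and Leroy (1988). We measure coverage by forward validation: each response is scored against intervals built from the earlier ones.

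The construction uses positive constants $\kappa,a,\gamma$. They depend only on $F_0$ and $\epsilon$ and are fixed in Lemma A.1. Let $\psi_\rho(y)=\operatorname{sign}(y)\mathbb I\{|y|\le\rho\}$, and let $\nu$ be a finitely supported probability on $\mathbb R$. For $z\in[0,1]$, cut the line into the cells $[a(j+z),a(j+1+z))$, $j\in\mathbb Z$. For $v$ in the support of $\nu$, let $u_z(v)$ be the conditional mean of $\nu$ on the cell containing $v$. Put
$$\chi_\nu(v,y)=\int_0^1\Big[\mathbb I\{|y-u_z(v)|\le1\}+\kappa\,(v-u_z(v))\,\psi_1(y-u_z(v))\Big]dz$$
and $\bar\chi_\nu(y)=\int\chi_\nu(v,y)\,d\nu(v)$. The second term in the bracket averages to zero on each cell. Hence $\bar\chi_\nu$ is a mixture of indicators of intervals of half-length one.

With $\bar v=(v+v')/2$, define
$$\tau(v,v',y)=\begin{cases}\frac14(v-v')\,\psi_a(y-\bar v)&\text{if }|v-v'|\le2-4a,\\ \operatorname{sign}(v-v')\operatorname{sign}(y-\bar v)&\text{otherwise,}\end{cases}$$
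$$\phi_\nu(v,y)=\int\big[\chi_\nu(v,y)-\chi_\nu(v',y)+\tau(v,v',y)\big]\,d\nu(v').$$
The last integrand is antisymmetric in $(v,v')$, so $\int\phi_\nu(v,y)\,d\nu(v)=0$.

Now take a set $I$ of indices, a trial value $t>0$, and a finite family $\mathcal C$ of candidate regression functions with positive weights $\pi$ adding to one. Visit $I$ in increasing order, starting from these weights. At index $i$, let $\nu_i$ be the law of $\tilde g(x_i)/t$ when $\tilde g\in\mathcal C$ is drawn with the current weights. Then multiply the weight of each $\tilde g$ by
$$1+\gamma\,\phi_{\nu_i}\big(\tilde g(x_i)/t,\ Y_i/t\big).$$
The weights still add to one. The validated coverage is
$$\widehat Q_I(t)=\frac1{|I|}\sum_{i\in I}\bar\chi_{\nu_i}(Y_i/t).$$

Given a coverage function $\widehat Q$, the scale estimator is
$$\widehat\sigma=\frac{\sqrt{s_\epsilon}}{c_\epsilon}\,\min\{t\in\mathcal T:\ \widehat Q(t)\ge b_\epsilon\},\qquad\mathcal T=\{1/n,2/n,\dots,n\}, \tag{3}$$
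where the minimum of the empty set is $n$. For a constant scale we take $\widehat Q=\widehat Q_{\{1,\dots,n\}}$.

**Remark 2.1.** The multiplicative update is that of Cesa-Bianchi *et al.* (2007). What is particular to our problem is the payoff $\phi_\nu$. Outliers can move weight between nearby candidates only by raising the coverage enough to compensate.

## 3 Robust bandwidth selection

Fix $x\in(0,1)^d$ and put $h_{\min}=(\log^2n/n)^{1/d}$. Let $\mathcal B$ be the set of dyadic bandwidths between $h_{\min}$ and the distance from $x$ to the boundary. For $h\in\mathcal B$, let $I_h=\{i:\|x_i-x\|_\infty\le h\}$ and $N_h=|I_h|$.

On a cube we use piecewise polynomial candidates, weighted by the following random choice. Draw $k\in\{1,\dots,n\}$ and $l\in\{0,\dots,\lfloor\log n\rfloor\}$ uniformly. Cut the cube into $k^d$ equal subcubes. On each of them take a polynomial of degree at most $l$, expanded at the centre, with independent coefficients uniform on $n^{-1}\mathbb Z\cap[-n,n]$. The recursion then chooses the amount of smoothing for $g$ by itself.

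It remains to deal with $h$. Rules that stop when two bandwidths disagree are unsuitable here, since contamination alone can separate two coverages by $\epsilon$. We use a max–min variant of the method of Lepski (1990):
$$\widehat Q(t)=\max_{h\in\mathcal B}\ \min_{h'\in\mathcal B,\ h'\le h}\Big\{\widehat Q_{I_{h'}}(t)+\operatorname{pen}(h')-2\operatorname{pen}(h)\Big\},\qquad\operatorname{pen}(h)=9\sqrt{\frac{\log n}{N_h}}. \tag{4}$$
The estimator $\widehat\sigma(x)$ is given by (3) with this $\widehat Q$.

## 4 Minimax behaviour of the scale estimators

The quality of the candidates is measured by
$$R_I(g)=\min_{\tilde g\in\mathcal C}\frac1{|I|}\Big\{\sum_{i\in I}(\tilde g(x_i)-g(x_i))^2+\log\frac1{\pi(\tilde g)}\Big\}.$$

**Theorem 4.1.** *Assume **C1**, and let $\sigma$ be constant with $|\log\sigma|\le L$. There is a constant $C=C(F_0,\epsilon,L)$ such that the following holds for all $n\ge2$, all designs, all $g$ and $(\mathcal C,\pi)$, and all $G_i\in\mathcal P_\epsilon(F_0)$. If $e_n=R_{\{1,\dots,n\}}(g)+\sqrt{\log n/n}$ is at most $1/C$, then*
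$$\mathbb P\big\{|\log(\widehat\sigma/\sigma)|\le B_\epsilon+Ce_n\big\}\ge1-1/n.$$

**Remark 4.1.** Suppose that $g$ lies in a class having a $\delta$-net of size $e^{H(\delta)}$ in the empirical $L^2$ norm. Uniform weights on the net give $R_{\{1,\dots,n\}}(g)\le\delta^2+H(\delta)/n$. This is the usual bound for the *squared* error of regression estimation from clean data (Yang and Barron, 1999).

Let $\mathcal H(\alpha,L)$ be the Hölder ball on $[0,1]^d$. With $l$ the largest integer strictly below $\alpha$, its members have derivatives of orders $0,\dots,l$ bounded by $L$, and those of order $l$ are $(\alpha-l)$-Hölder with constant $L$. We shall use the following conditions, for all large $n$.

**C2.** Every cube in $[0,1]^d$ of side $h\ge h_{\min}$ contains between $nh^d/L$ and $Lnh^d$ design points.

**C3.** $g\in\mathcal H(\alpha,L)$ and $\log\sigma\in\mathcal H(\beta,L)$, where $\alpha,\beta>0$ and $L>B_\epsilon$.

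**C4.** If $\beta>1$, then $\big\|N_h^{-1}\sum_{i\in I_h}(x_i-x)\big\|\le L(h^2+\log n/N_h)$ for all $h\in\mathcal B$.

For large enough $L$, **C2** and **C4** hold for regular grids containing $x$, also with a fixed number of replicates per site. They hold almost surely for a sample from a positive Lipschitz density. Put $\beta_*=\min(\beta,2)$ and
$$r=\min\Big\{\frac{2\alpha}{2\alpha+d},\ \frac{\beta_*}{2\beta_*+d}\Big\},\qquad r_0=\min\Big\{\frac{2\alpha}{2\alpha+d},\ \frac12\Big\}.$$

**Theorem 4.2.** *Assume **C1** to **C4**. There is a constant $C$ such that, for large $n$ and uniformly in $g$, $\sigma$ and $G_i\in\mathcal P_\epsilon(F_0)$,*
$$\mathbb P\Big\{\Big|\log\frac{\widehat\sigma(x)}{\sigma(x)}\Big|\le B_\epsilon+C\Big(\frac{\log n}n\Big)^{r}\Big\}\ge1-\frac1n.$$
*If $\sigma$ is constant, the estimator of Theorem 4.1, with the candidates of Section 3 on $[0,1]^d$, satisfies this with $r_0$ in place of $r$.*

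We say that $e_n$ is an *unavoidable excess* in a model if, for all large $n$, every estimator $\widetilde\sigma$ satisfies
$$\sup\ \mathbb P\big\{|\log(\widetilde\sigma/\sigma(x))|\ge B_\epsilon+e_n\big\}\ge1/3,$$
where the supremum is over that model.

**Theorem 4.3.** *Assume **C1** and **C2**, and consider the model given by **C3** and $G_i\in\mathcal P_\epsilon(F_0)$.*

*(i) For every $\zeta>0$, the excess $n^{-2\alpha/(2\alpha+d)-\zeta}$ is unavoidable, even when $\sigma$ is known to be constant.*

*(ii) For some $c_1>0$, the excess $c_1n^{-\beta_*/(2\beta_*+d)}$ is unavoidable, even when $g=0$. If $\sigma$ is known to be constant, so is $c_1n^{-1/2}$.*

Thus $r$ and $r_0$ are the minimax exponents. Part (i) is proved with two constant scales, so it also applies to the square root of the integrated squared logarithmic error used by Boente *et al.* (2012).

The upper bounds cover the i.i.d. model. The next result shows that the threshold $\alpha=d/2$ is sharp there too.

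**Theorem 4.4.** *Let $F_0$ be standard normal, and assume **C2** and **C3** with $d/6<\alpha<d/2$. In the i.i.d. model with constant scale, the excess $n^{-4\alpha/(6\alpha+d)-\zeta}$ is unavoidable for every $\zeta>0$. Moreover, for every $0<\alpha<d/2$, some excess $n^{-r'}$ with $r'<1/2$ is unavoidable in that model.*

We turn to differences. For $k\ge1$, let $\mathbf D_i=(Y_{i+1}-Y_i,\dots,Y_{i+k}-Y_i)$. A *difference-based estimator of order $k$* has the form $S(\sum_{i\le n-k}w_{n,i}\delta_{\mathbf D_i})$, under two requirements:

- the weights are nonrandom and nonnegative, add to one, and satisfy $\max_iw_{n,i}\to0$;
- the functional $S$ is positive and weakly continuous at every law with a positive density.

Local $M$-estimators with a bounded continuous score and normalized nonnegative kernel weights are of this form, whatever the difference sequence.

**Theorem 4.5.** *Assume **C1**. For every $k$ there is $B_{\epsilon,k}>B_\epsilon$ such that each difference-based estimator $\widetilde\sigma$ of order $k$ satisfies*
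$$\sup\ \mathbb P\{|\log(\widetilde\sigma/\sigma)|>B_{\epsilon,k}\}\to1.$$
*The supremum is over constant scales and $G_1,\dots,G_n\in\mathcal P_\epsilon(F_0)$, with $g=0$.*

## 5 A numerical comparison

For the $M$-estimators of Boente *et al.* (2010, 2012), a loss is already visible in the i.i.d. model. Their functional $S$ solves $\mathbb E[1-\chi(V/S)]=1-b$. Here $V$ is a fixed multiple of $U_2-U_1$, the score $\chi$ is even and increases to 1, and $S=1$ at $F_0$.

Let $V_0$ be the version of $V$ under $F_0$. Its density is even and unimodal, so a change of variable gives $\mathbb E[1-\chi(V_0/S)]\le S(1-b)$ for $S\ge1$. Take $H$ normal with variance tending to infinity. Then $\mathbb E[1-\chi(V/S)]$ tends to $(1-\epsilon)^2\,\mathbb E[1-\chi(V_0/S)]$. Hence the maximum logarithmic bias is at least $-2\log(1-\epsilon)$, for every such score. Table 1 compares this with $B_\epsilon$.

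| $\epsilon$ | 0.1 | 0.2 | 0.3 |
|---|---|---|---|
| $B_\epsilon$ | 0.115 | 0.264 | 0.475 |
| $-2\log(1-\epsilon)$ | 0.211 | 0.446 | 0.713 |

Table 1: Min–max bias, and lower bound for the maximum bias of $M$-estimators based on successive differences. Normal central model.

## 6 Concluding Remarks

In the gross error model, the smallest possible bias for the scale function can be reached adaptively. The price of not knowing $g$ has the exponent of the squared error of regression estimation. Close or repeated design points do not lower it.

Some limitations should be noted. The upper and lower bounds agree in the exponent, and we have not identified the factor $n^{o(1)}$. In the normal i.i.d. model with constant scale and $d/6<\alpha<d/2$, we only place the exponent between $2\alpha/(2\alpha+d)$ and $4\alpha/(6\alpha+d)$. The estimators are tuned to $\epsilon$ and to the worst case, and their finite-sample behaviour has not been studied. Outliers chosen after inspecting the whole sample fall outside model (1).

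## A Appendix

The letter $C$ denotes constants that may change from line to line. Since $b_\epsilon>\epsilon$, we can fix $c_0\in(0,c_\epsilon)$ with $(1-\epsilon)p(c_0)>\epsilon$.

**Lemma A.1.** *There are $\kappa,a,\gamma,C$, depending only on $F_0$ and $\epsilon$, with the following property. Let $N=|I|$ and $\bar p=(1-\epsilon)N^{-1}\sum_{i\in I}p(t/\sigma(x_i))$. With probability at least $1-n^{-5}$,*
$$\widehat Q_I(t)\le\bar p+\epsilon+8\sqrt{\log n/N}. \tag{A.1}$$
*If $c_0\le t/\sigma(x_i)\le2c_\epsilon$ for all $i\in I$, then with probability at least $1-n^{-5}$,*
$$\widehat Q_I(t)\ge\bar p-C(1+t^{-2})R_I(g)-8\sqrt{\log n/N}. \tag{A.2}$$

**Proof.** After dividing the data and the candidates by $t$, we may take $t=1$. The measure $\nu_i$ is determined by the earlier responses. Given these, $\bar\chi_{\nu_i}(Y_i)$ lies in $[0,1]$ and has mean at most $(1-\epsilon)p(1/\sigma(x_i))+\epsilon$. So (A.1) follows from the Azuma–Hoeffding inequality.

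For (A.2), fix $i$ and condition on the past. Write $g,\sigma$ for the values at $x_i$, and drop the subscript $\nu_i$. Let $\mathbb E_0$ and $\mathbb P_0$ refer to $U_i\sim F_0$. Define $k_\rho$ by
$$\mathbb E_0\,\psi_\rho(Y_i-g-e)=\int_0^\rho\{f_\sigma(e+y)-f_\sigma(e-y)\}\,dy=-e\,k_\rho(e),$$
with $k_\rho(0)=2\{f_\sigma(0)-f_\sigma(\rho)\}$. This function is positive and continuous in $(e,\sigma)$. For fixed $\rho$ it is therefore bounded away from zero and infinity when $|e|\le1$ and $c_0\le1/\sigma\le2c_\epsilon$. By symmetry and Taylor's formula,
$$\mathbb P_0(|Y_i-g-e|\le1)\ge p(1/\sigma)-C_1e^2.$$

Choose $\kappa$ so that $\kappa k_1\ge2C_1$ on this range. Then choose $a\le1/4$ with $\kappa a\le1/2$ and $(1-\epsilon)p((1-3a)c_0)>\epsilon$. As $|v-u_z(v)|\le a$, we have $0\le\chi(v,y)\le3/2$, and $\chi(v,y)\ge1/2$ when $|y-v|\le1-a$.

We claim that for $v,v'$ in the support of $\nu_i$, with $\Delta=v-g$,
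$$\mathbb E\{\chi(v,Y_i)+\tau(v,v',Y_i)\}\ge(1-\epsilon)p(1/\sigma)-C\Delta^2+C^{-1}\min\{1,(v-v')^2\}. \tag{A.3}$$
The left side is at least $-1$, so we may assume $|\Delta|\le a$. With $e=u_z(v)-g$, the integrand that defines $\chi(v,Y_i)$ has $\mathbb E_0$-mean at least
$$p(1/\sigma)-C_1e^2+\kappa k_1(e)(e^2-\Delta e).$$
Since $e^2-\Delta e\ge(e^2-\Delta^2)/2$, we get $\mathbb E_0\chi(v,Y_i)\ge p(1/\sigma)-C\Delta^2$.

Suppose first that $|v-v'|\le2-4a$. Then $|\tau|\le1/2$, and $\tau$ vanishes unless $|y-v|\le1-a$. Hence $\chi+\tau\ge0$, and so $\mathbb E(\chi+\tau)\ge(1-\epsilon)\mathbb E_0(\chi+\tau)$. Also, with $e=\Delta-(v-v')/2\in[-1,1]$,
$$\mathbb E_0\tau=\tfrac14k_a(e)\{(v-v')^2/2-\Delta(v-v')\}\ge\tfrac14k_a(e)\{(v-v')^2/4-\Delta^2\}.$$
This gives (A.3).

Otherwise, $g$ lies on the same side of $\bar v$ as $v$, at distance at least $1-3a$. Then $\mathbb E\tau\ge(1-\epsilon)p((1-3a)c_0)-\epsilon>0$. As $\mathbb E\chi\ge(1-\epsilon)\mathbb E_0\chi$, (A.3) holds again.

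The points $v,v'$ lie in different cells for a set of $z$ of measure at most $|v-v'|/a$. Therefore
$$|\chi(v,y)-\chi(v',y)|+|\tau(v,v',y)|\le C\min(1,|v-v'|).$$
It follows that $\phi(v,y)^2\le C\int\min\{1,(v-v')^2\}\,d\nu_i(v')$. Note also that $|\phi|\le5/2$ and $\bar\chi+\phi(v,\cdot)=\int\{\chi(v,\cdot)+\tau(v,v',\cdot)\}\,d\nu_i(v')$.

Let $\tilde g$ attain $R_I(g)$. Put $\phi_i=\phi(\tilde g(x_i),Y_i)$ and $V_i=\bar\chi(Y_i)+\phi_i-\gamma\phi_i^2$. Integrating (A.3) over $v'$, and taking $\gamma\le1/5$ small enough, we obtain
$$\mathbb E(V_i\mid\text{past})\ge(1-\epsilon)p(1/\sigma(x_i))-C(\tilde g(x_i)-g(x_i))^2.$$

The weights stay positive, so the final weight of $\tilde g$ is at most one. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we get $\gamma\sum_i(\phi_i-\gamma\phi_i^2)\le\log(1/\pi(\tilde g))$. Thus
$$N\widehat Q_I(1)\ge\sum_{i\in I}V_i-\gamma^{-1}\log(1/\pi(\tilde g)).$$
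The $V_i$ lie in an interval of length 5, and the Azuma–Hoeffding inequality gives (A.2). □

**Proof of Theorem 4.1.** By Lemma A.1 and a union bound, the following holds with probability at least $1-1/n$, for all $t\in\mathcal T$ with $t\le\frac32c_\epsilon\sigma$:
$$\begin{aligned}\widehat Q(t)&\le(1-\epsilon)p(t/\sigma)+\epsilon+Ce_n,\\ \widehat Q(t)&\ge(1-\epsilon)p(t/\sigma)-Ce_n\qquad\text{if also }t\ge c_\epsilon\sigma.\end{aligned} \tag{A.4}$$
The derivative of $p$ is bounded away from zero on bounded sets, and $\mathcal T$ has mesh $1/n\le e_n$. By (2), for small $e_n$ the minimum in (3) lies between $\sigma(c_\epsilon/s_\epsilon-Ce_n)$ and $\sigma(c_\epsilon+Ce_n)$. Taking logarithms completes the proof. □

**Proof of Theorem 4.2.** On the window of bandwidth $h$, take $k=\lceil h(n/\log n)^{1/(2\alpha+d)}\rceil$ and round the Taylor polynomials of $g$ on the subcubes. This candidate has $\log(1/\pi)\le Ck^d\log n$, and $N_h\asymp nh^d$ by **C2**. Hence
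$$R_{I_h}(g)\le C(\log n/n)^{2\alpha/(2\alpha+d)}+C\log n/N_h.$$
The same computation on $[0,1]^d$, together with Theorem 4.1, proves the assertion for a constant scale.

In general, choose $h_*\in\mathcal B$ of order $(\log n/n)^{1/(2\beta_*+d)}$, and put $e_n=(\log n/n)^r$. Let $t\in\mathcal T$ with $t\le\frac32c_\epsilon\sigma(x)$, and write $\ell=(1-\epsilon)p(t/\sigma(x))$. The function $p(t/\sigma(\cdot))$ belongs to $\mathcal H(\beta_*,C)$. By Taylor's formula and **C4**, the quantity $\bar p$ for $I_h$ satisfies
$$|\bar p-\ell|\le C(h^{\beta_*}+\log n/N_h).$$
Moreover, $\log n/N_h=o(\operatorname{pen}(h))$ uniformly on $\mathcal B$. If $t\ge c_\epsilon\sigma(x)$ and $h\le h_*$, the condition for (A.2) holds for large $n$.

Consequently, with probability at least $1-1/n$, for all such $t$ and all $h\le h_*$,
$$\ell-\operatorname{pen}(h)-Ce_n\le\widehat Q_{I_h}(t)\le\ell+\epsilon+\operatorname{pen}(h)+Ce_n,$$
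where the left inequality is asserted only for $t\ge c_\epsilon\sigma(x)$.

Taking $h=h_*$ in (4) gives $\widehat Q(t)\ge\ell-2\operatorname{pen}(h_*)-Ce_n$ for those $t$. Taking $h'=\min(h,h_*)$ for each $h$ gives $\widehat Q(t)\le\ell+\epsilon+2\operatorname{pen}(h_*)+Ce_n$. Since $\operatorname{pen}(h_*)\le Ce_n$, (A.4) holds with $\sigma=\sigma(x)$, and we conclude as before. □

The proof of Theorem 4.3 uses priors with matching moments, a device employed by Lepski *et al.* (1999) and Wang *et al.* (2008). Here the moments of the regression function and of the contamination must be matched jointly, while every realization stays in the neighbourhood. The next lemma does this.

Fix integers $K,J\ge1$, and numbers $\Lambda>0$ and $0<\delta\le1/2$. For $k=K,\dots,0$, define
$$w_K=\delta,\qquad w_{k-1}=\delta w_k^{2k+1},$$
$$\mathcal M_K=\{0,1/K,\dots,1\},\qquad\mathcal M_{k-1}=\mathcal M_k\cup(\mathcal M_k+w_k).$$
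Then $\mathcal M_{-1}\subset[0,2]$. Let $E=\{e\in\mathbb R^J:\sum_le_l=0\}$, with the $\ell^1$ norm. Let $Z$ be the set of probability vectors in $\mathbb R^J$ whose coordinates are multiples of $1/K$. Put
$$\Omega=\{(k,v,z):0\le k\le K,\ v\in\mathcal M_k,\ z\in Z\},\qquad\mu(k,v,z)=w_k^{-(2k+1)}.$$
The sizes of $\mathcal M_{-1}$ and $\Omega$ have bounds that do not depend on $\delta$.

Let $\Gamma:\mathcal M_{-1}\to E$ be $2\Lambda$-Lipschitz with $\Gamma(0)=0$. Let the vectors $z^*(k,v)\in\mathbb R^J$ have coordinate sum one and norm at most 3. For $\omega=(k,v,z)$, define points of $\mathbb R\times E$ by
$$X^0(\omega)=\big(v,\ \Gamma(v)+w_k^2\{z-z^*(k,v)\}\big),$$
$$X^1(\omega)=\big(v+w_k,\ \Gamma(v+w_k)+w_k^2\{z-z^*(k,v)\}\big).$$

**Lemma A.2.** *There is a linear operator $T$ on $\mathbb R^\Omega$, with $\|T\varrho\|_\infty\le C(K,J,\Lambda)\,\delta\,\|\varrho\|_\infty$, such that*
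$$\sum_\omega\mu(\omega)\varrho(\omega)P(X^1(\omega))=\sum_\omega\mu(\omega)(\varrho+T\varrho)(\omega)P(X^0(\omega))$$
*for every $\varrho\in\mathbb R^\Omega$ and every polynomial $P$ of degree at most $K$ on $\mathbb R\times E$.*

**Proof.** In this proof, constants depend only on $K,J,\Lambda$. Suppose that $\sum_\omega\mu|P(X^0)|\le1$, so that $|P(X^0(k,v,z))|\le w_k^{2k+1}$. Let $\partial^j$ denote the $j$-th derivative in the variable of $E$.

A polynomial of degree at most $K$ on the hyperplane $\sum_lz_l=1$ is determined by its values on $Z$. Apply this to $z\mapsto P(X^0(k,v,z))$ and differentiate at $z^*(k,v)$. Equivalence of norms gives $w_k^{2j}\|\partial^jP(v,\Gamma(v))\|\le Cw_k^{2k+1}$. Hence
$$\|\partial^jP(v,\Gamma(v))\|\le Cw_k\qquad\text{for }j\le k,\ v\in\mathcal M_k. \tag{A.5}$$
Take $k=K$ and interpolate at the $K+1$ points of $\mathcal M_K$. Since $\Gamma$ is bounded, all coefficients of $P$ are at most $C\delta$ in absolute value.

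Now fix $\omega=(k,v,z)$. Expand $P(X^0(\omega))$ and $P(X^1(\omega))$ in powers of the common increment $w_k^2\{z-z^*(k,v)\}$.

- Both $v$ and $v+w_k$ lie in $\mathcal M_{k-1}$. By (A.5), each term of order $j<k$ is at most $Cw_{k-1}=C\delta w_k^{2k+1}$ in absolute value.
- The two base points are within $Cw_k$ of each other. So the two terms of order $j\ge k$ differ by at most $C\delta w_k\cdot w_k^{2k}$.

By homogeneity, every $P$ therefore satisfies
$$\mu(\omega)\,|P(X^1(\omega))-P(X^0(\omega))|\le C\delta\sum_{\omega'}\mu(\omega')|P(X^0(\omega'))|.$$
The Hahn–Banach theorem gives numbers $T(\omega',\omega)$, bounded by $C\delta$ in absolute value, such that
$$\mu(\omega)\{P(X^1(\omega))-P(X^0(\omega))\}=\sum_{\omega'}T(\omega',\omega)\mu(\omega')P(X^0(\omega'))$$
for all $P$. Multiply by $\varrho(\omega)$ and sum over $\omega$. □

We need some further notation. For $s\in[s_\epsilon,s_\epsilon+1]$, write $c=c(s)$ and
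$$M=(1-\epsilon)\max(f,f_s),\qquad\eta=\int M-1=(1-\epsilon)D(s)-\epsilon.$$
Then $\eta\asymp\log(s/s_\epsilon)$, and any small $\eta>0$ determines $s$. Uniformly in $s$, the function $M'$ has bounded variation and $(\sqrt M)'$ is bounded in $L^2$. The zero of $f-f_s$ at $c$ is simple. Hence there is $\kappa_0>0$, independent of $s$ and smaller than $c$, such that
$$(1-\epsilon)|f(y)-f_s(y)|\ge2^d\kappa_0|y-c|\qquad\text{for }|y-c|\le\kappa_0. \tag{A.6}$$

Fix a smooth $\xi:\mathbb R^d\to[0,1]$, supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$. Given $h$, put $\xi_j(y)=\xi(y/h-j)$ and $S_j=\{i:\xi_j(x_i)>0\}$. The $j\in\mathbb Z^d$ with $S_j\neq\emptyset$ are called *knots*, and two knots are *neighbours* if $\|j-j'\|_\infty=1$.

There are at most $Ch^{-d}$ knots, and each index lies in at most $2^d$ of the sets $S_j$. For $h\ge h_{\min}$, **C2** gives $|S_j|\le m$, where $m=Cnh^d$. If $W$ is a small enough fixed multiple of $h^\alpha$, then
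$$g=W\sum_jv_j\xi_j\in\mathcal H(\alpha,L)\qquad\text{for all }v_j\in[0,2]. \tag{A.7}$$

We use the usual testing argument. Suppose that two mixtures over the model are within $1/3$ in total variation, and that $\log\sigma(x)$ is constant under each, with values $2B_\epsilon+2e_n$ apart. Then $e_n$ is unavoidable. We may work with the scales 1 and $s$. Indeed, if $s\to s_\epsilon$, dividing the data by $\sqrt s$ brings both into the range allowed by **C3**.

**Proof of Theorem 4.3(i).** Take $h=n^{-\theta}$ with $1/(2\alpha+d)<\theta<1/d$. Then $mW^2$ tends to zero polynomially. Fix $K$ so that $n(mW^2)^{(K+1)/2}\to0$. The numbers $J$, $\Lambda$ and then $\delta$ will be fixed below, independently of $n$. Choose $s$ so that $\eta=\kappa_0W^2w_0^2/8$.

*Step 1: the densities.* For $|u|\le\kappa_0$, let $A_u$ be the tent function with slopes $\pm\kappa_0$ on the interval with endpoints $c$ and $c+u$. Its integral is $\kappa_0u^2/4$, and $A_u(y)\le\kappa_0|y-c|$.

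Give each knot $j$ a state $\omega_j=(k,v,z)\in\Omega$ and a type, 0 or 1. Put $z_j=z$ and
$$(v_j,u_j)=(v,w_k)\ \text{ for type 0},\qquad(v_j,u_j)=(v+w_k,-w_k)\ \text{ for type 1}.$$
Let $g$ be as in (A.7), and write $W_{ji}=W\xi_j(x_i)$ and $\lambda_{ji}=\kappa_0W_{ji}^2/8$. Given the states and types, let the $Y_i$ be independent with densities
$$q_i(y)=\Big[M-\sum_jA_{W_{ji}u_j}\Big](y-g(x_i))+\sum_ju_j^2\lambda_{ji}\Big\{f(y)+\sum_{l=1}^Jz_{jl}\,\rho_{jli}(y)\Big\}-\eta f(y).$$
The $\rho_{jli}$ are fixed probability densities, chosen in Step 2.

Each $q_i$ integrates to one. Some knot has $\xi_j(x_i)=1$, so $\sum_ju_j^2\lambda_{ji}\ge\eta$ and $q_i$ is at least its first term. By (A.6), $q_i>0$ in all cases, and moreover:

- if all types are 0, then $q_i\ge(1-\epsilon)f(\cdot-g(x_i))$, so model (1) holds with scale 1;
- if all types are 1, then $q_i\ge(1-\epsilon)f_s(\cdot-g(x_i))$, so model (1) holds with scale $s$.

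*Step 2: dependence on one knot.* Fix a knot $j$, and the states and types of all other knots. For $i\in S_j$, let
$$g_i^-=\sum_{j'\ne j}W_{j'i}v_{j'},\qquad M_i=\Big[M-\sum_{j'\ne j}A_{W_{j'i}u_{j'}}\Big](\cdot-g_i^-).$$
Let $\tau_i^{k,v}$ be the symmetric triangular density on $c+g_i^-+W_{ji}[v,v+w_k]$. If $\omega_j=(k,v,z)$, then for either type of $j$,
$$q_i=M_i(\cdot-W_{ji}v_j)+w_k^2\lambda_{ji}\Big\{f+\sum_lz_l\rho_{jli}-2\tau_i^{k,v}\Big\}+\text{a fixed function}. \tag{A.8}$$

For consecutive points $v<v'$ of $\mathcal M_{-1}$, consider
$$M_i(\cdot-W_{ji}v')-M_i(\cdot-W_{ji}v)+(v'-v)W_{ji}M_i'.$$
This function has integral zero. Its $L^1$ norm is at most $2(v'-v)W_{ji}^2$ times the total variation of $M_i'$. That variation is uniformly bounded, since each tent adds at most $4\kappa_0$. So the function can be written as
$$\Lambda(v'-v)\lambda_{ji}(\rho_i^+-\rho_i^-),$$
with probability densities $\rho_i^\pm$ and a constant $\Lambda=\Lambda(F_0,\epsilon,d)$.

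The families $(\tau_i^{k,v})_{i\in S_j}$ and $(\rho_i^\pm)_{i\in S_j}$ depend on the other knots only through the pairs $(v_{j'},u_{j'})$ of the neighbours. List these families for all possible values of those pairs, and add the constant family $(f)_{i\in S_j}$. Allowing repetitions, the list has a length $J$ that depends only on $K$ and $d$. Define $(\rho_{jli})_{i\in S_j}$ as its $l$-th entry. There is no circularity, since the list does not involve the densities $\rho_{j'li}$.

Identify each entry with a unit vector of $\mathbb R^J$. Let $\Gamma(0)=0$, and let the increments of $\Gamma$ be $\Lambda(v'-v)(\rho^+-\rho^-)$. Let $z^*(k,v)=2\tau^{k,v}-f$. By (A.8), the vector $(q_i)_{i\in S_j}$ is the image of $X^0(\omega_j)$ or $X^1(\omega_j)$, according to the type of $j$, under the single affine map
$$(v,e)\mapsto\Big(\text{a fixed function}-vW_{ji}M_i'+\lambda_{ji}\sum_le_l\rho_{jli}\Big)_{i\in S_j}.$$
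The remaining $q_i$ do not depend on knot $j$.

*Step 3: the priors.* Number the knots $1,2,\dots$. At stage $j$, the first $j$ knots have type 0 and the others type 1. Lemma A.2 and Step 2 give an operator $T_j$ for the passage from stage $j-1$ to stage $j$. It acts on the variable $\omega_j$, its coefficients depend on the states of the neighbours, and its norm is at most $C\delta$. The prior at stage $j$ is proportional to $\varrho_j\prod_{j'}\mu(\omega_{j'})$, where
$$\varrho_0=1,\qquad\varrho_j=\varrho_{j-1}+T_j\varrho_{j-1}.$$

We must check that $\varrho_j>0$. We use the induction familiar from polymer models and the local lemma (see Scott and Sokal, 2005). For a set $V=\{j_1<\dots<j_l\}$ of knots, put $\vartheta_V=T_{j_l}\cdots T_{j_1}1$, with $\vartheta_\emptyset=1$. Then $|\vartheta_V|\le(C\delta)^{|V|}$. The function $\vartheta_V$ depends only on the states in $\overline V$, the union of $V$ and its neighbours. Consequently $\vartheta_V$ factorizes over the connected components of $V$.

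Let $\Xi_U=\sum_{V\subset U}\vartheta_V$, so that $\varrho_j=\Xi_{\{1,\dots,j\}}$. For $j\in U$,
$$\Xi_U=\Xi_{U\setminus\{j\}}+\sum_{\substack{V\subset U\text{ connected}\\ j\in V}}\vartheta_V\,\Xi_{U\setminus\overline V}.$$
We claim that $\Xi_U\ge\frac12\Xi_{U\setminus\{j\}}>0$. Suppose this holds for smaller sets. Since $|\overline V|\le3^d|V|$, we then have
$$0<\Xi_{U\setminus\overline V}\le2^{3^d|V|}\,\Xi_{U\setminus\{j\}}.$$
At most $9^{dl}$ connected sets of size $l$ contain $j$. So the claim follows by induction if we fix $\delta$ small enough that $\sum_{l\ge1}(9^d2^{3^d}C\delta)^l\le1/2$.

By Lemma A.2 with $P=1$, stages $j-1$ and $j$ give the same joint law to the states other than $\omega_j$. Given those states, $X^1(\omega_j)$ at stage $j-1$ and $X^0(\omega_j)$ at stage $j$ have the same moments up to degree $K$.

*Step 4: distance between consecutive stages.* Condition on the states other than $\omega_j$. For $i\in S_j$, let $\bar q_i$ be the average of the $2|\Omega|$ possible densities $q_i$. Each of these satisfies $\|q_i-M(\cdot-g(x_i))\|_1\le CW^2$, and $|g(x_i)|\le CW$. Hence $\|\sqrt{q_i}-\sqrt M\|_2\le CW$, and by convexity the same holds for $\bar q_i$.

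Since $q_i\le2|\Omega|\bar q_i$, the functions $f_i=q_i/\bar q_i-1$ satisfy
$$\int f_i\bar q_i=0,\qquad\int f_i^2\bar q_i\le CW^2.$$
Expand $\prod_{i\in S_j}(1+f_i)=\sum_{V\subset S_j}\prod_{i\in V}f_i$. Terms with different $V$ are orthogonal under $\prod_i\bar q_i$. By Step 2, those with $|V|\le K$ are polynomials of degree at most $K$ in $X^0$ or $X^1$. By Step 3, they have the same average at both stages.

The total variation distance between the two mixtures is therefore at most
$$\Big\{\sum_{l>K}(CmW^2)^l\Big\}^{1/2}\le C(mW^2)^{(K+1)/2}.$$
There are at most $Cn$ knots, so the distance between the first and last stages tends to zero. These stages have scales $s$ and 1, and
$$\log s-2B_\epsilon\asymp\eta\asymp n^{-2\alpha\theta}.$$
Taking $\theta$ close to $1/(2\alpha+d)$ proves (i). □

**Proof of Theorem 4.3(ii).** Take $g=0$, $\log\sigma_0=-B_\epsilon$ and
$$\log\sigma_1(y)=B_\epsilon+2e_n-L_1\|y-x\|_2^{\beta_*}.$$
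For small $L_1>0$ and $e_n$, both functions satisfy **C3**, and $s_i=\sigma_1(x_i)/\sigma_0>1$. We specify the laws of $Y_i/\sigma_0$.

If $s_i\le s_\epsilon$, then $(1-\epsilon)\max(f,f_{s_i})$ has mass at most one. Complete it to a density, and use that density under both hypotheses.

By **C2**, for $e_n$ of the stated order there are at most $Cne_n^{d/\beta_*}$ other indices. For these take $s=s_i$, so that $\eta\le Ce_n$, and use the densities
$$M-\frac{\eta}{\epsilon+\eta}\{M-(1-\epsilon)f\}\qquad\text{and}\qquad M-\frac{\eta}{\epsilon+\eta}\{M-(1-\epsilon)f_s\}.$$
They dominate $(1-\epsilon)f$ and $(1-\epsilon)f_s$, respectively. Both lie between $(1-\eta/\epsilon)M$ and $M$, so their squared Hellinger distance is at most $Ce_n^2$.

For the whole sample the squared distance is at most $Cne_n^{2+d/\beta_*}$. This is small for $e_n=c_1n^{-\beta_*/(2\beta_*+d)}$ with small $c_1$. For a constant scale take $L_1=0$, which gives the bound $Cne_n^2$. □

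**Proof of Theorem 4.4.** Take $h=n^{-\theta}$ with $2/(6\alpha+d)<\theta<1/d$. This is possible because $\alpha>d/6$, and $mW^2\to0$ because $\alpha<d/2$. Put $w=Wn^{-\zeta/4}$, and fix $K$ with $n(w/W)^{2K}\to0$.

Let $\Psi$ be smooth, supported in $[-1,1]$, equal to a positive multiple of $y^{K-1}$ near zero, and such that $|\Psi^{(K+1)}|\le1$. Choose $s$ so that $\eta=\kappa_0w^2\Psi^{(K-1)}(0)$. Define
$$\Delta(y)=\kappa_0w\,\Psi^{(K)}\Big(\frac{y-c}w\Big),\qquad q^0=M+\Delta\,\mathbb I_{(c,\infty)},\qquad q^1=M-\Delta\,\mathbb I_{(-\infty,c)}.$$
Both $q^0$ and $q^1$ integrate to one, and $q^0-q^1=\Delta$. As $|\Delta(y)|\le\kappa_0|y-c|$, (A.6) gives $q^0\ge(1-\epsilon)f$ and $q^1\ge(1-\epsilon)f_s$.

Let $g$ be as in (A.7), with $v_j$ independent and having a smooth density supported in $[0,1]$. We compare the two mixtures in which the $Y_i-g(x_i)$ are i.i.d. with density $q^1$ or $q^0$.

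Assign each index $i$ to a knot with $\xi_j(x_i)=1$. Divide the knots into $2^d$ classes by the parities of their coordinates. Replace $q^1$ by $q^0$ in $2^d$ steps, each treating the indices assigned to one class. In a given step, condition on the $v_j$ of the other classes. The groups $S_j$ of the current class are then disjoint and independent. It suffices to bound the sum of their squared Hellinger distances.

Fix one group, and write $v=v_j$. Let $P_v$ be its product density before the step. Let $P$ and $P'$ be the mixtures over $v$ before and after the step. By Jensen's inequality applied to $1/P$, their squared Hellinger distance is at most
$$\int\frac{(P-P')^2}P\le\sup_{v^*}\int\frac{(P-P')^2}{P_{v^*}}.$$

Fix $v^*$. By a first order expansion, the $i$-th factor of $P_v/P_{v^*}$ has the form $1+(v-v^*)\ell_i+r_i$, where $\ell_i$ does not depend on $v$. The step adds a term $\delta_i$ to this factor. It is a translate of $\Delta$ divided by the reference density, or zero if $i$ is not assigned to $j$. These functions have mean zero, and in $L^2(P_{v^*})$,
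$$\|\ell_i\|\le CW,\qquad\|r_i\|+\|\delta_i\|\le CW^{3/2}.$$
For $r_i$, use the Lipschitz property of $q^0$ and $q^1$ within $2W$ of $\pm c$, and a second order expansion of the normal densities elsewhere.

Integrating by parts $K$ times in $v$ gives, for $l\ge1$,
$$\|\mathbb E_v\{(v-v^*)^{l-1}\delta_i\}\|\le C^l(w/W)^K.$$
Now expand $(P'-P)/P_{v^*}$ orthogonally over the subsets of $S_j$. A subset of size $l$ contributes at most $3^l$ averaged products, each containing some $\delta_i$.

- If all other factors are linear terms, the averaged product has norm at most $C^l(w/W)^KW^{l-1}$.
- Otherwise $l\ge2$, and its norm is at most $C^lW^{l+1}$.

Since $mW^2\to0$, the squared distance for the group is at most $C\{m(w/W)^{2K}+m^2W^6\}$. Summing over the knots gives
$$C\{n(w/W)^{2K}+n^2h^{6\alpha+d}\}\to0.$$
Finally, $\log s-2B_\epsilon\asymp w^2\asymp n^{-2\alpha\theta-\zeta/2}$. Taking $\theta$ close to $2/(6\alpha+d)$ proves the first assertion.

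For the second, note that $4\alpha/(6\alpha+d)<1/2$ when $\alpha<d/2$. If $\alpha\le d/6$, use the construction for smoothness $d/4$, whose regression functions lie in $\mathcal H(\alpha,L)$ for large $n$. □

**Proof of Theorem 4.5.** Apply Steps 1 to 3 of the proof of Theorem 4.3(i) with $K=k+1$, a single knot, a single index with $\xi_j(x_i)=1$, and a small fixed $W$. This gives $s>s_\epsilon$ and two finitely supported priors on densities $q$, under which $\mathbb E\{q(y_0)\cdots q(y_k)\}$ is the same function.

Under the first prior, each $q$ dominates a translate of $(1-\epsilon)f$. Under the second, each dominates a translate of $(1-\epsilon)f_s$. Translate every $q$ so that this component is centred at zero. This does not affect differences. Hence the differences of $k+1$ draws from $q$ have the same marginal law $P$ under both priors, and $P$ has a positive density.

Choose integers $l_n\to\infty$ with $l_n\max_iw_{n,i}\to0$, and cut the indices into consecutive blocks of length $l_n$. For some placement of the cuts, the vectors $\mathbf D_i$ that straddle a cut have total weight at most $k/l_n$. Draw one density from the prior for each block, independently, and sample the block from it. Every realization satisfies (1) with $g=0$ and scale 1 or $s$, according to the prior.

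For bounded continuous $\varphi$, the part of $\sum_iw_{n,i}\varphi(\mathbf D_i)$ that comes from within the blocks has variance $O(l_n\max_iw_{n,i})$. Its mean tends to $\int\varphi\,dP$. Hence $\widetilde\sigma\to S(P)$ in probability under both mixtures.

One of the scales 1 and $s$ is at logarithmic distance at least $\frac12\log s$ from $S(P)$. So any $B_{\epsilon,k}\in(B_\epsilon,\frac12\log s)$ has the stated property. □

## References

[1] Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[2] Boente, G., Ruiz, M. and Zamar, R. (2010). On a robust local estimator for the scale function in heteroscedastic nonparametric regression. *Statistics and Probability Letters*, **80**, 1185–1195.

[3] Boente, G., Ruiz, M. and Zamar, R. (2012). Bandwidth choice for robust nonparametric scale function estimation. *Computational Statistics and Data Analysis*, **56**, 1594–1608.

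[4] Cai, T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *Journal of Multivariate Analysis*, **100**, 126–136.

[5] Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, **66**, 321–352.

[6] Diakonikolas, I., Gao, C., Kane, D., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

[7] Dobriban, E., Mukherjee, R., Robins, J. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

[8] Du, S., Wang, Y., Balakrishnan, S., Ravikumar, P. and Singh, A. (2018). Robust nonparametric regression under Huber's $\epsilon$-contamination model. arXiv:1805.10406.

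[9] Ghement, I., Ruiz, M. and Zamar, R. (2008). Robust estimation of error scale in nonparametric regression models. *Journal of Statistical Planning and Inference*, **138**, 3200–3216.

[10] Hall, P. and Carroll, R. (1989). Variance function estimation in regression: the effect of estimating the mean. *Journal of the Royal Statistical Society, Series B*, **51**, 3–14.

[11] He, X. and Simpson, D. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *The Annals of Statistics*, **21**, 314–337.

[12] Huber, P. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, **35**, 73–101.

[13] Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, **35**, 454–466.

[14] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221–253.

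[15] Martin, R. D. and Zamar, R. (1993). Bias robust estimation of scale. *The Annals of Statistics*, **21**, 991–1017.

[16] Rousseeuw, P. and Leroy, A. (1988). A robust scale estimator based on the shortest half. *Statistica Neerlandica*, **42**, 103–116.

[17] Scott, A. and Sokal, A. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics*, **118**, 1151–1261.

[18] Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, **48**, 3589–3618.

[19] Wang, L., Brown, L., Cai, T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics*, **36**, 646–664.

[20] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, **27**, 1564–1599.
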